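# The Optimal State-Feedback Margin Is Computable for Discrete-Time Linear Systems Subject to Independent Time-Varying Norm-Bounded Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems whose matrices depend affinely on independent, real, norm-bounded blocks that vary arbitrarily in time. The margin of such a system is the supremum of the uncertainty radii at which some causal state feedback, linear or not, stabilizes it. We prove that, for rational or algebraic data, the margin can be computed to any accuracy within any prescribed bounded range. The main step is a converse instability theorem: if stabilization is impossible at one radius, then a semialgebraic seminorm certifies its impossibility at any larger radius. The seminorm can be taken polyhedral when no subset of the uncertainty channels gives an invariant zero on the unit circle. We then obtain a terminating algorithm for infinite horizon min-max control with a positive definite quadratic cost and a constraint polytope containing the origin in its interior. Its guaranteed cost does not exceed the optimal cost at a slightly larger radius and initial state. We give no bound on running time.

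## I. INTRODUCTION

Feedback min-max control [1] is the reference problem of robust model predictive control. Practical methods replace it by sufficient conditions. For structured norm-bounded uncertainties, Massera, Terra and Wolf [2] combine a guaranteed cost controller with a homothetic tube, and obtain an upper bound on the min-max cost. When such a design is infeasible, it does not reveal whether the obstacle is the plant or the method. The difference can be arbitrarily large, because nonlinear feedback may tolerate far more uncertainty than linear feedback [3].

Exact methods settle one side of this question. Polyhedral control Lyapunov functions [4] eventually produce a stabilizing controller whenever one exists. In the opposite case, an algorithm needs a finite proof that every controller fails. Bounds on the optimal worst-case exponential rate [5] can supply such a proof when that rate exceeds one. However, the rate may equal one on a whole interval of radii. For the integrator $x_{k+1}=x_k+(1+\delta_k)u_k$ with $|\delta_k|\le r$, it is $\min\{r,1\}$. No approximation of the rate distinguishes this situation from extremely slow stabilization.

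Without control inputs, time-varying stability radii can be approximated [6], and the joint spectral radius is strictly increasing under an irreducibility assumption [7]. Even there, the stable matrix families do not form a semialgebraic set [8], and boundedness of matrix products is undecidable [9]. Recent work treats nonlinear stabilization under constant unknown parameters [10]. To our knowledge, no terminating procedure was available for the optimal margin of the time-varying model in [2].

This paper provides one. There are three contributions:

1. Above the margin, non-stabilizability always has a semialgebraic certificate (Theorem 1). In the absence of unit-circle invariant zeros, it has a polyhedral certificate of exponential growth (Theorem 2).
2. For algebraic data, the margin is computable within any bounded range (Theorem 3), although it is a discontinuous function of the data.
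3. For positive definite costs and polytopic constraints around the origin, the conservativeness of a guaranteed cost can be made arbitrarily small by an algorithm that always halts (Theorem 4). No stabilizability assumption is needed.

Section II states the problem and the tools we use. Section III develops tubes in the dual space, and Section IV converts them into certificates. Section V gives the algorithms, Section VI gives examples, and Section VII concludes.

## II. PRELIMINARY RESULTS

The plant is

$$x_{k+1}=Ax_k+B^uu_k+\sum_{i=1}^sB_i\Delta_{k,i}(C_ix_k+D_iu_k),\qquad x_k\in\mathbb R^n. \tag{1}$$

Each block is an arbitrary real matrix of fixed size, possibly $1\times1$, and no block is repeated. Let $\mathbb D$ be the set of tuples $\Delta$ with $\|\Delta_i\|_2\le1$ for all $i$. At *radius* $r$, the only restriction is $\Delta_k\in r\mathbb D$.

Put $z=(x,u)$, $Ez=x$, $F_0=[A\;\;B^u]$ and $G_i=[C_i\;\;D_i]$. Then (1) becomes

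$$x_{k+1}=F(\Delta_k)z_k,\qquad F(\Delta)=F_0+\sum_iB_i\Delta_iG_i .$$

### A. Margin and Min-Max Cost

A *policy* determines $u_k$ from $x_0,\Delta_0,\dots,\Delta_{k-1}$. It can be implemented from state measurements, by using any admissible values of the blocks that explain the observed transitions.

**Definition 1.** The plant is *stabilizable at radius* $r$ if there are a policy and constants $c>0$ and $\lambda\in(0,1)$ such that $\|z_k\|\le c\lambda^k\|x_0\|$ along all admissible trajectories. The *margin* $r^*\in[0,\infty]$ is the supremum of such radii, or zero if there are none.

**Definition 2.** Let $\ell(z)$ be a positive definite quadratic form, and let $\mathbb C$ be a bounded polyhedron with the origin in its interior. The min-max cost is

$$J_r(x_0)=\inf_{\text{policies}}\ \sup_{\Delta_k\in r\mathbb D}\ \sum_{k\ge0}\ell(z_k),$$

where a trajectory that violates $z_k\in\mathbb C$ has infinite cost.

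### B. Barriers

For a seminorm $V$, define the seminorm

$$(T_rV)(x)=\min_u\max_{\Delta\in r\mathbb D}V\big(F(\Delta)(x,u)\big).$$

The inner maximum is a seminorm in $(x,u)$. Discarding the input directions in its kernel shows that a minimizer exists with $\|u\|\le c\|x\|$. The operator $T_r$ is monotone and positively homogeneous.

**Definition 3.** A *barrier at radius* $r$ is a nonzero seminorm $V$ with $T_rV\ge V$.

Given a barrier, the uncertainty can prevent $V(x_k)$ from decreasing, whatever the inputs. The following alternative is essentially known (compare [4], [5]).

**Lemma 1.** The following are equivalent:

- (i) The plant is stabilizable at radius $r$.
- (ii) For some $L$, the seminorm $V_L=T_r^L\|\cdot\|$ is less than one on the unit sphere.
- (iii) There is no barrier at radius $r$.

*Proof.* Repeating the optimal $L$-step policy shows that (ii) implies (i). Clearly (i) implies (iii).

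Suppose that (ii) fails. If the $V_L$ are uniformly bounded on the sphere, then $\sup_{j\ge L}V_j$ converges there uniformly. The limit has maximum at least one and is a barrier.

Otherwise, let $W_L=\max_{j\le L}V_j$. For every $z$,

$$W_L(Ez)\le\max\Big\{\|Ez\|,\ \max_{\Delta\in r\mathbb D}W_L(F(\Delta)z)\Big\}.$$

Divide by the maximum of $W_L$ on the sphere, which tends to infinity. A convergent subsequence gives a barrier. ∎

The barrier produced by this limit has no evident finite description. We will construct one that does, using the next observation.

**Lemma 2.** If $V$ is a nonzero semialgebraic seminorm and $V\le\max_{1\le j\le L}T_r^jV$, then $V'=\max_{0\le j<L}T_r^jV$ is a semialgebraic barrier.

*Proof.* Monotonicity gives $T_rV'\ge\max_{1\le j\le L}T_r^jV\ge V'$. Semialgebraicity follows from (F1) below. ∎

### C. Standard Facts

We write $\operatorname{ri}$ for relative interior and $\operatorname{aff}$ for affine hull. A *flat* is an affine subspace. Compact sets carry the Hausdorff metric.

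**(F1)** [11] Sets defined by first-order formulas over the reals are semialgebraic. With algebraic coefficients, quantifier elimination is effective, and a satisfiable formula has a computable algebraic solution. A dense semialgebraic subset of a semialgebraic set contains a dense relatively open subset.

**(F2)** [12] A map from a compact metric space to the nonempty compact subsets of a bounded part of $\mathbb R^n$, with closed graph, is continuous at every point of a residual set.

**(F3)** [13] A homeomorphism of a nonempty compact metric space has a minimal nonempty closed invariant set. In a minimal set, every forward orbit visits every nonempty open subset with uniformly bounded gaps. The orbit closure of each of its points under any positive power of the homeomorphism is minimal for that power.

**(F4)** [14] Every compact group of real matrices is a real algebraic set.

**(F5)** [15, Section 6] Let $S'\subseteq S$ be convex. If a point of $\operatorname{ri}S'$ lies outside $\operatorname{ri}S$, then $S'$ is disjoint from $\operatorname{ri}S$ and $\dim S'<\dim S$.

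## III. DUAL TUBES

Throughout this section, $0\le r<r'$ and the plant is not stabilizable at radius $r$. We use the extra uncertainty at radius $r'$ to enlarge certain sets of dual vectors within their affine hulls. We then show that these hulls have an algebraic description.

### A. Formulation

For a compact convex set $S\subset\mathbb R^n$, let

$$\mathcal F_r(S)=\operatorname{conv}\{F(\Delta)^Tp:\Delta\in r\mathbb D,\ p\in S\},\qquad \mathcal T_r(S)=\{p:E^Tp\in\mathcal F_r(S)\}.$$

Thus $p\in\mathcal T_r(S)$ means that $p$ has a finite *splitting*

$$E^Tp=\sum_j\mu_jF(\Delta^j)^Tp_j,\qquad \mu_j>0,\quad\sum_j\mu_j=1,\quad\Delta^j\in r\mathbb D, \tag{2}$$

with *children* $p_j\in S$. Its *mean* is $\sum_j\mu_jp_j$. The set $\mathcal T_r(S)$ is compact and convex, and the condition $p\in\mathcal T_r(S)$ is closed in $(p,S)$.

Write $V_S(x)=\max_{p\in S}|p^Tx|$. From (2) and induction,

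$$p\in\mathcal T_r^L(S)\quad\Longrightarrow\quad|p^Tx|\le T_r^LV_S(x). \tag{3}$$

If $S=-S$, the support function of $\mathcal F_r(S)$ is $z\mapsto\max_\Delta V_S(F(\Delta)z)$. Separation then gives $T_rV_S=V_{\mathcal T_r(S)}$. Lemma 1 therefore provides a compact convex set with

$$S=-S\ne\{0\},\qquad S\subseteq\mathcal T_r(S). \tag{4}$$

For $I\subseteq\{1,\dots,s\}$, define the linear relation

$$\mathcal R_Ip'=\Big\{p:E^Tp-F_0^Tp'\in\sum_{i\in I}\operatorname{im}G_i^T\Big\}.$$

The *pattern* of a flat $H$ is $I(H)=\{i:B_i^TH\ne\{0\}\}$. Put $\Gamma H=\mathcal R_{I(H)}H$. The map $\Gamma$ preserves inclusions and does not depend on the radius.

**Lemma 3.** Let $S$ be compact and convex. If $p$ has a splitting at radius $r$ with children in $S$ and mean in $\operatorname{ri}S$, then

$$p\in\operatorname{ri}\mathcal T_{r'}(S),\qquad\operatorname{aff}\mathcal T_{r'}(S)=\Gamma(\operatorname{aff}S).$$

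*Proof.* Suppose that a linear functional $z$ attains its maximum $a$ over $\mathcal F_{r'}(S)$ at $E^Tp$. Then $p_j^TF(\Delta^j)z=a$ for each child. Since $\Delta^j$ is interior to $r'\mathbb D$, the affine function $\Delta\mapsto p_j^TF(\Delta)z$ is identically $a$. The same holds with the mean in place of $p_j$.

The mean lies in $\operatorname{ri}S$. Hence $q^TF(\Delta)z=a$ for all $q\in S$ and $\Delta\in r'\mathbb D$. Every supporting functional at $E^Tp$ is therefore constant on $\mathcal F_{r'}(S)$, which proves $E^Tp\in\operatorname{ri}\mathcal F_{r'}(S)$.

If $B_i^Tq\ne0$, the vectors $\Delta_i^TB_i^Tq$ fill a ball. Since the blocks are independent, with $H=\operatorname{aff}S$ we obtain

$$\operatorname{aff}\mathcal F_{r'}(S)=F_0^TH+\sum_{i\in I(H)}\operatorname{im}G_i^T. \tag{5}$$

The range of $E^T$ meets $\operatorname{ri}\mathcal F_{r'}(S)$. Taking preimages under $E^T$ thus preserves both the relative interior and the affine hull. ∎

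### B. Regular Dual Tubes

A *dual tube* is a sequence $(S_k)_{k\in\mathbb Z}$ of nonempty compact convex sets with $S_k\subseteq\mathcal T_r(S_{k+1})$. It is *proper* if all its sets lie in one compact set that avoids the origin.

A *descent* from $p\in S_k$ starts with unit mass at $p$ and repeatedly splits every atom into children in the next set. At time $l\ge k$, let $\bar p_l$ be the mean of the resulting distribution, and let $\tilde S_l\subseteq S_l$ be the convex hull of its support. Then

$$\bar p_l\in\operatorname{ri}\tilde S_l,\qquad\tilde S_l\subseteq\mathcal T_r(\tilde S_{l+1}).$$

Moreover, $\bar p_l$ has a splitting with children in $S_{l+1}$ and mean $\bar p_{l+1}$.

**Definition 4.** A dual tube is *regular* if every descent satisfies $\bar p_l\in\operatorname{ri}S_l$ for infinitely many $l$.

Set $S_k^L=\mathcal T_{r'}^L(S_{k+L})$. These sets increase with $L$, so their affine hulls eventually equal a flat $H_k$.

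**Lemma 4.** For a regular dual tube and each $k$, we have $H_k=\Gamma H_{k+1}$, and $S_k\subseteq\operatorname{ri}S_k^L$ for all sufficiently large $L$.

*Proof.* Take a descent from $p\in S_k$. There are arbitrarily large $L$ with $\bar p_{k+L}\in\operatorname{ri}S_{k+L}$. Applying Lemma 3 backward along the means gives

$$p\in\operatorname{ri}S_k^L,\qquad\operatorname{aff}S_k^L=\Gamma(\operatorname{aff}S_{k+1}^{L-1}).$$

This proves the identity. Once the hulls have stabilized, the sets $\operatorname{ri}S_k^L$ are increasing open subsets of $H_k$. They cover the compact set $S_k$, so one of them contains it. ∎

Let $\sigma$ be the shift on dual tubes, with the product topology.

**Lemma 5.** Either the constant dual tube given by (4) is regular, or there is a compact minimal $\sigma$-invariant set $X$ consisting of proper regular dual tubes.

*Proof.* Suppose that the constant tube is not regular. By (F5), some descent has $\tilde S_l$ in the relative boundary of $S$ for all large $l$. This boundary is compact and avoids the origin. A limit of forward shifts of $(\tilde S_l)$ is thus a proper dual tube.

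Let $d$ be the least integer with the following property: for some $g$, some proper dual tube has $\dim S_k\le d$ at least once in every $g$ consecutive steps. For fixed $g$, this property survives shifts and limits. Choose a minimal set $X$ in the orbit closure of such a tube.

If a tube in $X$ were not regular, (F5) would give a descent with $\dim\tilde S_l<\dim S_l$ for all large $l$. A limit of its shifts would contradict the choice of $d$. ∎

### C. Motion of the Affine Hulls

The next lemma combines Wong sequences [16] with the known description of recurrent subspaces [17]. We include a proof.

**Lemma 6.** Let $\mathcal R$ be a linear relation on $\mathbb R^N$, and put $\mathcal V_-=\bigcup_j\mathcal R^j\{0\}$ and $\mathcal V_+=\bigcap_j\mathcal R^j\mathbb R^N$. Suppose that subspaces satisfy $\mathcal U_l=\mathcal R\,\mathcal U_{l+1}$ for all $l\in\mathbb Z$.

- (i) The relation induces an automorphism $M$ of $\mathcal V_+/\mathcal V_-$. We have $\mathcal V_-\subseteq\mathcal U_l\subseteq\mathcal V_+$, and $\mathcal U_l=M^{-l}\mathcal U_0$ in the quotient.
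- (ii) If $\mathcal U_{l_j}\to\mathcal U_0$ for some $l_j\to\infty$, then $\mathcal U_l=O^l\mathcal U_0$ in the quotient, where $O$ belongs to a compact matrix group.

*Proof.* Both sequences defining $\mathcal V_\pm$ are monotone. Hence $\mathcal R\mathcal V_\pm=\mathcal V_\pm$, and the stated inclusions hold.

Consider the pairs of classes $([b],[a])$ with $b\in\mathcal V_+$ and $a\in\mathcal Rb$. They form a subspace that projects injectively to the first copy of $\mathcal V_+/\mathcal V_-$ and onto the second. By a dimension count, it is the graph of an automorphism. This proves (i).

Write $M^{-1}=OM'$, where $O$ acts as $\lambda/|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of $M^{-1}$. The factors are real and commute, the powers of $O$ lie in a compact group, and $M'$ has positive eigenvalues.

For a matrix with positive eigenvalues, the normalized iterates of a nonzero vector converge to an eigenvector. Applied to an exterior power, this shows that $(M')^l\mathcal U_0$ converges to an $M'$-invariant subspace. Pass to a subsequence with $O^{l_j}\to g$. That invariant subspace is then $g^{-1}\mathcal U_0$. Since $g$ commutes with $M'$, the subspace $\mathcal U_0$ is itself invariant, and (ii) follows. ∎

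For a tube $\omega\in X$, write $S_0(\omega)$, $S^L(\omega)$ and $H(\omega)$ for its sets $S_0$, $S_0^L$ and $H_0$. We identify a flat $H$ with the span of $H\times\{1\}$, and that span with its orthogonal projector. The relations $\mathcal R_I$ act as the identity on the added coordinate.

**Lemma 7.** There are $\omega\in X$, integers $m\ge1$, $h$ and $L_1$, a compact semialgebraic set $\Theta$ of $h$-dimensional flats, and a minimal semialgebraic homeomorphism $\tau$ of $\Theta$, such that:

- (i) $S^{L_1}$ is continuous at $\omega$, and $\dim S^{L_1}(\omega)=h$;
- (ii) $H(\sigma^{lm}\omega)=\tau^lH(\omega)\in\Theta$ for all $l\in\mathbb Z$.

*Proof.* *Continuity.* Each $S^L$ is bounded and has a closed graph. By (F2), all of them are continuous at every point of a shift-invariant residual set $X_0$.

Let $h$ be the maximum of $\dim H$ on $X_0$. Choose a maximizer, and an $L_1$ for which $S^{L_1}$ has dimension $h$ there. Dimension is lower semicontinuous. Hence the maximizer has an open neighborhood $U_1$ such that, on $U_1\cap X_0$, the map $H=\operatorname{aff}S^{L_1}$ has dimension $h$ and is continuous.

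*Periodicity of the patterns.* Descending chains of algebraic sets terminate. We can therefore choose a nonempty open $U\subseteq U_1$ for which the Zariski closure $Z$ of $H(U\cap X_0)$ is minimal under inclusion.

Let $f$ be a polynomial that does not vanish identically on $Z$. The zero set of $f\circ H$ is closed in $U\cap X_0$, and by minimality it has empty relative interior. It is therefore nowhere dense.

For any fixed composition $\mathcal R$ of the relations $\mathcal R_I$, the condition $B_i^T\mathcal RH=\{0\}$ says that certain linear equations imply others. It is an equality of ranks of matrices whose entries are affine in the projector of $H$. Consequently, all the patterns $I(\Gamma^jH)$, $j\ge0$, are determined by which members of a fixed countable family of minors vanish at $H$.

Outside a meager subset of $U\cap X_0$, the minors that vanish are exactly those that vanish on all of $Z$. There, the patterns form one common sequence $(I_j)_{j\ge0}$. Choose $\omega\in U\cap X_0$ outside every shift of this meager set, and write $H_k=H(\sigma^k\omega)$. By Lemma 4,

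$$\sigma^k\omega\in U\quad\Longrightarrow\quad I(H_{k-j})=I_j\quad\text{for all }j\ge0.$$

This applies to $k=0$, to some $k=m>0$, and to arbitrarily large $k$. The first two cases give $I_{j+m}=I_j$. The last shows that $I(H_k)$ is $m$-periodic on all of $\mathbb Z$.

*The compact group.* Periodicity gives $H_{lm}=\mathcal RH_{(l+1)m}$ for one linear relation $\mathcal R$. By (F3), $\sigma^{l_jm}\omega\to\omega$ for some $l_j\to\infty$, and then $H_{l_jm}\to H_0$. Apply Lemma 6.

Let $\Theta$ be the orbit of $H_0$ under the closed group generated by $O$, and let $\tau$ be the action of $O$. This action is minimal, and $\Theta$ is semialgebraic by (F1) and (F4). All $H_k$ meet one compact subset of $\mathbb R^n$, so every element of $\Theta$ represents a nonempty flat. ∎

## IV. SYNTHESIS OF BARRIERS

### A. Semialgebraic Barriers

The preceding lemmas yield the main result. It holds for arbitrary real plant data.

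**Theorem 1.** If (1) is not stabilizable at radius $r$, then it has a semialgebraic barrier at every radius $r'>r$.

*Proof.* Suppose first that the constant tube (4) is regular. By Lemma 4, there are $L\ge1$ and a polytope $P$ with

$$S\subseteq P\subseteq\mathcal T_{r'}^L(S)\subseteq\mathcal T_{r'}^L(P).$$

Then (3) and Lemma 2 apply to $V_P$.

Otherwise, take the objects of Lemmas 5 and 7. Let $Y\subseteq X\times\Theta$ be the orbit closure of $(\omega,H(\omega))$ under $(\sigma^m,\tau)$. It projects onto $\Theta$, and $S_0(\omega')\subseteq\theta$ for every $(\omega',\theta)\in Y$. Define

$$Q(\theta)=\operatorname{conv}\bigcup_{(\omega',\theta)\in Y}S_0(\omega'),\qquad Q^l(\theta)=\theta\cap\mathcal T_{r'}^{lm}\big(Q(\tau^l\theta)\big).$$

Each $Q^l$ is a bounded map with closed graph and nonempty convex values. The sets $Q^l(\theta)$ increase with $l$, starting from $Q^0=Q$.

*Step 1: choice of a flat.* The set $\Theta'=\{\theta\in\Theta:\Gamma^m(\tau\theta)=\theta\}$ is semialgebraic and contains the dense orbit of $H(\omega)$. By (F1) and (F2), we can choose $\theta_*$ whose whole orbit lies in $\Theta'$ and at which every $Q^l$ is continuous.

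*Step 2: the hulls contain this flat.* We claim that

$$(\omega',\theta_*)\in Y\quad\Longrightarrow\quad H(\omega')\supseteq\theta_*. \tag{6}$$

By Lemma 7(i), $\omega$ has an open neighborhood $U_2$ such that every limit of values of $S^{L_1}$ on $U_2$ has dimension at least $h$.

Let $(\omega'',\theta)\in Y$ with $\omega''\in U_2$, and approximate this pair by points of the orbit defining $Y$. A subsequence of the corresponding sets $S^{L_1}$ converges to a subset of $\theta\cap S^{L_1}(\omega'')$ of dimension at least $h$. Thus $H(\omega'')\supseteq\theta$.

Now let $(\omega',\theta_*)\in Y$. By (F3), $\sigma^{lm}\omega'\in U_2$ for some $l\ge0$. Lemma 4 and the monotonicity of $\Gamma$ give

$$H(\omega')=\Gamma^{lm}H(\sigma^{lm}\omega')\supseteq\Gamma^{lm}(\tau^l\theta_*)=\theta_*,$$

which is (6).

*Step 3: an intermediate polytope.* Take interiors relative to $\theta_*$. By (6) and Lemma 4, each set $S_0(\omega')$ in the definition of $Q(\theta_*)$ lies in $\operatorname{int}Q^l(\theta_*)$ for some $l$. These interiors are convex and increasing, and $Q(\theta_*)$ is compact. Hence there are $l\ge1$ and a polytope $P\subseteq\theta_*$ with

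$$Q(\theta_*)\subseteq\operatorname{int}P,\qquad P\subseteq\operatorname{int}Q^l(\theta_*).$$

For $\theta$ near $\theta_*$, orthogonal projection is an affine bijection from $\theta$ to $\theta_*$. Let $P(\theta)$ be the preimage of $P$. The maps $Q$ and $Q^l$ have convex values and are continuous at $\theta_*$. Therefore

$$Q(\theta)\subseteq P(\theta)\subseteq Q^l(\theta) \tag{7}$$

on a semialgebraic open neighborhood $\Omega\subseteq\Theta$ of $\theta_*$.

*Step 4: return to the neighborhood.* By (F3), there is $L$ such that every $\theta\in\Omega$ has $\tau^j\theta\in\Omega$ for some $j\in[l,L]$. From (7),

$$P(\theta)\subseteq Q^j(\theta)\subseteq\mathcal T_{r'}^{jm}\big(P(\tau^j\theta)\big).$$

The seminorm $V=\sup_{\theta\in\Omega}V_{P(\theta)}$ is finite and semialgebraic. It is nonzero because the tubes in $X$ are proper. By (3), $V\le\max_{1\le j\le Lm}T_{r'}^jV$, and Lemma 2 completes the proof. ∎

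**Remark 1.** Independence of the blocks enters through (5), which leaves only finitely many possible linear relations. The proof does not cover a parameter that is repeated in several channels.

### B. Polyhedral Barriers

Let $\Pi_I(\lambda)$ be the pencil obtained by stacking $F_0-\lambda E$ and the matrices $G_i$, $i\in I$. Its *invariant zeros* are the complex $\lambda$ at which its rank is below its generic rank. The next result is a counterpart, with control inputs, of the strict monotonicity theorem in [7].

**Theorem 2.** Suppose that no $\Pi_I$, $I\subseteq\{1,\dots,s\}$, has an invariant zero on the unit circle. If (1) is not stabilizable at radius $r$ and $r'>r$, then $T_{r'}V\ge\gamma V$ for some nonzero polyhedral seminorm $V$ and some $\gamma>1$.

*Proof.* We may increase $r$ slightly and assume $r>0$. Replace $S$ in (4) by $\mathcal T_r^L(S)$, with $L$ so large that its span $\mathcal V$ has stabilized. Lemma 3, applied to the trivial splitting of zero, gives $\Gamma\mathcal V=\mathcal V$. Thus $V=V_S$ is a barrier at radius $r$, and the $T_{r'}^LV$ are increasing norms on $\mathcal X=\mathbb R^n/\mathcal V^\perp$. Let

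$$K=\{x\in\mathcal X:T_{r'}^LV(x)\le1\text{ for all }L\}.$$

If $K=\{0\}$, compactness gives $T_{r'}^LV\ge\beta^LV$ for some $L$ and $\beta>1$. The seminorm $V'=\max_{0\le j<L}\beta^{-j}T_{r'}^jV$ then satisfies $T_{r'}V'\ge\beta V'$. A polyhedral seminorm between $\beta^{-1/2}V'$ and $V'$ proves the theorem. It remains to exclude $K\ne\{0\}$.

*A trajectory unaffected by the uncertainty.* Choose a polytope $\mathbb P\subseteq r'\mathbb D$ with $r\mathbb D$ in its interior. A *move* from $x\in\mathcal X$ is an affine map $\Delta\mapsto F(\Delta)z+\mathcal V^\perp$, where $Ez$ represents $x$.

A *primal tube* is a bounded sequence of nonempty compact convex sets $K_k\subset\mathcal X$ such that every point of $K_k$ has a move sending $\mathbb P$ into $K_{k+1}$. The pairs of points and moves form a finite-dimensional vector space. By compactness, limits of primal tubes are primal tubes, and the constant sequence $K$ is one.

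Given $x,x'\in K_0$, follow such moves along all sequences of vertices of $\mathbb P$. Let $K_k(x)$ and $K_k(x')$ be the convex hulls of the points reached at time $k$. These are again primal tubes. There are points

$$a_k\in\operatorname{ri}K_k(x),\qquad a_k'\in\operatorname{ri}K_k(x'),\qquad V(a_k-a_k')\ge V(x-x'). \tag{8}$$

Indeed, suppose that $a_k,a_k'$ are averages, with positive weights, of the points reached. Average their moves and apply $T_rV\ge V$ to the difference. The resulting $\Delta\in r\mathbb D$ is a strictly positive convex combination of the vertices of $\mathbb P$, which completes the induction.

By (8), the diameters of a primal tube are nondecreasing. If they are constant and positive, choose $x,x'$ at maximal distance. Then $a_k\notin\operatorname{ri}K_k$. By (F5), $K_k(x)$ lies in the relative boundary of $K_k$ and has smaller dimension.

Applied to $K$, this gives a primal tube bounded away from zero. Among such tubes, minimize $\max_k\dim K_k$, and take a limit of forward shifts. The limit has constant diameter, which must be zero by minimality.

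We obtain points $x_k$, bounded and bounded away from zero, connected by moves that are constant in $\Delta$. With $I=I(\mathcal V)$, the corresponding $z_k$ satisfy $G_iz_k=0$ for $i\in I$. Hence

$$p^Tx_k=p'^Tx_{k+1}\qquad\text{whenever }p'\in\mathcal V,\ p\in\mathcal R_Ip'.$$

*An invariant zero.* Apply Lemma 6(i) to $\mathcal R_I$ and the constant sequence $\mathcal V$. The last identity shows that each $x_k$ annihilates $\mathcal V_-$, and that $x_{k+1}=M^Tx_k$ as functionals on $\mathcal V/\mathcal V_-$. Therefore $M$ has an eigenvalue $\lambda_0$ of modulus one.

After complexification, there is $p\notin\mathcal V_-$ with $\lambda_0p+v_0\in\mathcal R_Ip$ and $v_0\in\mathcal V_-$. Choose $v_j\in\mathcal R_Iv_{j+1}$ with $v_j=0$ eventually. Then $\tilde p=p-\sum_{j\ge0}\lambda_0^jv_{j+1}$ satisfies $\lambda_0\tilde p\in\mathcal R_I\tilde p$. So $\Pi_I(\lambda_0)$ has a left null vector whose state component is outside $\mathcal V_-$.

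For generic $\lambda$, every left null vector has its state component in $\mathcal V_-$, since otherwise that component would give an eigenvector of $M$. The space of such null vectors has at least its generic dimension at $\lambda_0$. The rank of $\Pi_I$ therefore drops at $\lambda_0$, a contradiction. ∎

## V. COMPUTATION OF THE MARGIN AND OF THE GUARANTEED COST

We now assume that all data are real algebraic numbers. The combination of two searches with the algebraicity of compact groups has a precedent in [18].

**Theorem 3.** There is an algorithm that, given (1) and rationals $0\le r<r'$, always halts. It returns either a stabilizing policy at radius $r$ or a semialgebraic barrier at radius $r'$. Consequently, for any rationals $R,\varepsilon>0$, the number $\min\{r^*,R\}$ can be computed within $\varepsilon$.

*Proof.* Run two searches in parallel. The first tests Lemma 1(ii) at radius $r$ for $L=1,2,\dots$.

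The second enumerates Boolean combinations of polynomial inequalities with undetermined coefficients. For each, it tests whether some choice of coefficients defines the graph of a barrier at radius $r'$.

All tests are decidable by (F1). If the plant is stabilizable at radius $r$, the first search ends. Otherwise, the second ends by Theorem 1, and its coefficients can be chosen algebraic.

The two outcomes imply $r^*\ge r$ and $r^*\le r'$, respectively. Starting from $[0,R]$, call the algorithm on the two trisection points of the current interval. Each call removes one third of it. ∎

**Theorem 4.** Consider the cost and constraints of Definition 2. There is an algorithm that, given $x_0$ and rationals $0\le r<r'$ and $\varepsilon>0$, always halts and returns $\bar J\in[0,\infty]$ with

$$J_r(x_0)\le\bar J\le J_{r'}\big((1+\varepsilon)x_0\big). \tag{9}$$

If $\bar J$ is finite, it also returns a policy that meets the constraints and guarantees this cost at radius $r$.

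*Proof.* *Reduction to a stabilizable plant.* Run Theorem 3, and suppose that it returns a barrier $V$. Every policy of finite cost at radius $r'$ must keep the state in $\mathcal W_0=\ker V$. Define

$$\mathcal Z_j=\{z:Ez\in\mathcal W_j,\ F(\Delta)z\in\mathcal W_j\text{ for all }\Delta\},\qquad\mathcal W_{j+1}=E\mathcal Z_j.$$

These subspaces stabilize at $\mathcal Z$ and $\mathcal W$. By induction, such a policy keeps $z_k\in\mathcal Z$.

Each block either has $\operatorname{im}B_i\subseteq\mathcal W$ or has $G_i=0$ on $\mathcal Z$. The restriction to $\mathcal Z$ is therefore a plant of the form (1), with algebraic data and fewer states. After at most $n$ repetitions, we reach a plant, possibly with no states, that is stabilizable at radius $r$.

Let $J$ be its min-max cost at that radius, taken as infinite outside its state space. Then $J_r\le J\le J_{r'}$. Return $\infty$ if $x_0$ is outside this space, and zero if $x_0=0$.

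*Finite horizon bounds.* Let $\pi$ be the stabilizing policy. Compute $\varrho,\kappa>0$ such that, from $\|x\|\le\varrho$, it meets the constraints with cost at most $\kappa\|x\|^2$.

Let $\underline J_N$ be the $N$-step min-max cost. Let $\overline J_N$ be the same cost with terminal constraint $\|x_N\|\le\varrho$ and terminal cost $\kappa\|x_N\|^2$. Both are computable by (F1), together with optimal policies, and $\underline J_N\le J\le\overline J_N$.

Put $\hat x=(1+\varepsilon)x_0$, and search for $N,N'$ with

$$\overline J_N(x_0)\le\underline J_{N'}(\hat x). \tag{10}$$

The value $\bar J=\overline J_N(x_0)$ then satisfies (9). The associated policy is followed by $\pi$ after time $N$.

*Termination.* If some $\underline J_{N'}(\hat x)$ is infinite, (10) holds. Otherwise, $\hat x$ belongs to the set $K$ of states that are feasible for every horizon. This set is compact and convex, and it contains a neighborhood of zero. Intersecting the nested compact sets of feasible first inputs shows that it is robustly control invariant. The same argument with sublevel sets shows that $\underline J_N$ increases to $J$.

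We next show that $J(x_0)$ is finite. Let $\alpha=1/(1+\varepsilon)$, and write $x\in\alpha K$ as $(1-t)x+tx$. Apply a scaled invariance policy to the first part and $\pi$ to the second. For a sufficiently small fixed $t>0$, their state-input pairs lie in $(1-t)\alpha\mathbb C$ and $(1-\alpha)\mathbb C$, so their sum is feasible. After a fixed number of steps, the state lies in $(1-t/2)\alpha K$. Repeating scaled copies of this policy gives exponential decay and finite cost.

Now follow a nearly optimal policy from $x_0$. Since $\ell$ is positive definite, every trajectory reaches $\|x_k\|^2\le c/N$ before time $N$, with $c$ independent of $N$. Switching to $\pi$ at the first such time shows that $\overline J_N(x_0)\to J(x_0)$.

Finally, scaling a policy gives $J(\hat x)\ge(1+\varepsilon)^2J(x_0)>J(x_0)$. Hence (10) holds for large $N,N'$. ∎

## VI. EXAMPLES

Let $R_\phi$ be the planar rotation by $\phi$.

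### A. A Discontinuous Margin

Consider a discrete-time analogue of the oscillator in [3]:

$$x_{k+1}=R_\phi(x_k+e_1u_k+e_2\delta_ku_k),\qquad|\delta_k|\le r.$$

If $\phi/\pi$ has denominator $q\ge2$ in lowest terms, then

$$r^*=\cot\frac{\pi}{2q}.$$

For the upper bound, let $p_j$ be the unit vectors at angles $(2j+1)\pi/(2q)$. The norm $V(x)=\max_j|p_j^Tx|$ is invariant under $R_\phi$. The choice $\delta=-p_{j,1}/p_{j,2}$ cancels the input in a maximizing functional and has modulus at most $\cot(\pi/(2q))$. Thus $V$ is a barrier.

For smaller $r$, free rotation brings the state within $q$ steps to a position where $|x_1|-r|x_2|\ge c\|x\|$, with $c>0$ fixed. An input of sign opposite to $x_1$ gives

$$\|x^+\|^2\le\|x\|^2-2c|u|\,\|x\|+(1+r^2)u^2.$$

A small input therefore reduces the norm by a fixed factor. If $\phi/\pi$ is irrational, the same argument and (F3) give $r^*=\infty$.

The margin is thus discontinuous at a dense set of angles, so Theorem 3 needs exact data. Above a finite margin the optimal rate is exactly one, since $u=0$ preserves the norm.

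### B. A Plant Without Polyhedral Barriers

Let $x_{k+1}=R_\phi x_k+(I+\Delta_k)u_k$, with one full $2\times2$ block and $\cos\phi=3/5$. For $r<1$, the input $u=-R_\phi x$ stabilizes the plant. For $r\ge1$, the choice $\Delta=-I$ makes the Euclidean norm a barrier.

Taking $u=0$ shows that every barrier satisfies $V(R_\phi x)\ge V(x)$. Since $\phi/\pi$ is irrational, every barrier is a multiple of the Euclidean norm. Hence "semialgebraic" cannot be replaced by "polyhedral" in Theorem 1, and the hypothesis on zeros cannot be removed from Theorem 2.

## VII. CONCLUSION

For independent time-varying norm-bounded blocks, the failure of every state-feedback policy has a finite algebraic proof at each radius above the margin. With algebraic data, this makes the margin computable. It also gives a terminating procedure for the constrained min-max problem, with arbitrarily small slack in the radius and the initial state.

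The searches are not practical design methods, and our proof gives no explicit bound on their length. They do not decide stabilizability at $r=r^*$, or whether $r^*$ is infinite. Complexity bounds and the case of repeated parameters remain for future work.
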